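\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\loc}{\mathrm{loc}}

\title{Short proofs of the Halanay--Pandolfi controllability theorems
for the heat equation with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf\underline{Abstract}}

\noindent
We consider the Coleman--Gurtin equation in a bounded $C^2$ region of
$\mathbb{R}^d$, $d\ge1$, with a memory kernel of class $C^1$ or, more
generally, locally $H^1$. The control acts on a nonempty open subset of the
region or of its boundary. Halanay and Pandolfi proved that this system is
approximately controllable at every time $T>0$. They also proved that it is
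not controllable to zero at time $T$ if the resolvent kernel does not vanish
at $T$ and, for distributed controls, the control set is not dense. We give
short proofs of both theorems, without eigenfunction expansions. The first
follows from an integrating factor which removes the memory and preserves the
final state. The second follows by evaluating the equation at $t=T$: under
the stated conditions, an initial state which can be steered to zero is
locally of class $H^1$ away from the control set.

\bigskip

\noindent
{\bf\underline{Keywords}} Heat equation with memory, approximate
controllability, controllability to zero, integrating factor, interior
regularity

\section{Introduction}

The system studied in this note is the Coleman--Gurtin equation
\begin{equation}\label{eq:CG}
\theta'=a\theta+\Delta\theta+\int_0^t M(t-s)\Delta\theta(s)\,ds+\chi_\omega u
\qquad\text{in }(0,T)\times\Omega,
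\end{equation}
with the conditions
\begin{equation}\label{eq:data}
\theta(0)=\xi,\qquad \theta=f\ \text{ on }\Gamma,\qquad
\theta=0\ \text{ on }\partial\Omega\setminus\Gamma .
\end{equation}
The following assumptions hold throughout. The set
$\Omega\subset\mathbb{R}^d$ is bounded, open, connected and of class $C^2$.
The sets $\omega\subseteq\Omega$ and $\Gamma\subseteq\partial\Omega$ are
nonempty and (relatively) open. The constant $a$ is real, and so is the kernel
$M\in H^1_{\loc}([0,\infty))$; in particular, $M$ may be any $C^1$ function
on $[0,\infty)$. The initial state and the two controls satisfy
\[
\xi\in L^2(\Omega),\qquad u\in L^2(0,T;L^2(\Omega)),\qquad
f\in L^2(0,T;L^2(\Gamma)).
\]

Solutions are defined in Section~\ref{sec:sol}. They belong to
$L^2(0,T;L^2(\Omega))$ and are continuous with values in a larger space, in
which $\theta(T)$ always makes sense. We use the terminology of \cite{HP}.

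\begin{defn}
In the problem with \emph{distributed control} we put $f=0$, and in the
problem with \emph{boundary control} we put $u=0$.
\begin{enumerate}
\item A control is \emph{admissible} if
$\theta\in C((T-\varepsilon,T];L^2(\Omega))$ for some $\varepsilon>0$. Every
distributed control is admissible.
\item The \emph{reachable set} $\mathcal{R}_T$ consists of the states
$\theta(T)$ produced by admissible controls from $\xi=0$. \emph{Approximate
controllability} means that $\mathcal{R}_T$ is dense in $L^2(\Omega)$.
\item \emph{Controllability to zero} at time $T$ means that for each
$\xi\in L^2(\Omega)$ some admissible control gives $\theta(T)=0$.
\end{enumerate}
\end{defn}

The next two theorems contain the two main results of Halanay and Pandolfi
\cite{HP}.

\begin{thm}\label{thm:approx}
Let $T>0$. For distributed controls, and also for boundary controls,
$\mathcal{R}_T$ equals the corresponding reachable set of the memoryless heat
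equation ($a=0$, $M=0$). In both cases
\eqref{eq:CG}--\eqref{eq:data} is approximately controllable at time $T$.
\end{thm}

Write $(k*y)(t)=\int_0^tk(t-s)y(s)\,ds$. The \emph{resolvent kernel} of $M$
is the solution $R$ of $R+M*R=M$. This equation shows that
$R\in H^1_{\loc}([0,\infty))$, that $R(0)=M(0)$, and that the maps
$y\mapsto y+M*y$ and $y\mapsto y-R*y$ are inverse to each other.

\begin{thm}\label{thm:null}
Let $T>0$ and $R(T)\ne0$. Let $B\subseteq\Omega$ be an open ball, disjoint
from $\omega$ if the control is distributed, and arbitrary if the control acts
on the boundary. If some control, admissible or not, gives $\theta(T)=0$, then
$\xi\in H^1_{\loc}(B)$. Consequently, controllability to zero at time $T$
fails
\begin{itemize}
\item for distributed controls, whenever $\omega$ is not dense in $\Omega$;
\item for boundary controls, for every $\Gamma$, including
$\Gamma=\partial\Omega$.
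\end{itemize}
\end{thm}

\begin{rem}[The condition on $\omega$]
In \cite{HP} this condition is written $\omega\neq\Omega$, and the proof there
uses a nonempty open subset of $\Omega\setminus\overline\omega$, as we do. The
two formulations agree when $\omega$ is the interior of its closure. For
arbitrary open sets, $\omega\ne\Omega$ is not sufficient; see the end of
Section~\ref{sec:null}.
\end{rem}

\begin{rem}[The constant $a$]
Multiplying $\theta$, $u$, $f$, $M$ and $R$ by $e^{-\gamma t}$ gives a system
of the same form, with $a-\gamma$ in place of $a$. This changes neither $M(0)$
nor the assertions to be proved. As in \cite{HP}, we therefore assume
\begin{equation}\label{eq:a}
a=-M(0)=-R(0).
\end{equation}
\end{rem}

\subsection{References and the goals of this note}

Barbu and Iannelli \cite{BI} proved approximate controllability for a class of
completely monotone kernels. Lack of controllability to zero was shown for a
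constant kernel in \cite{GI}, and for general smooth kernels with $R(T)\neq0$,
when $d=1$, in \cite{HP1}. The general theorems are those of \cite{HP}; see
also the survey \cite{P1}.

The proofs in \cite{HP} expand $\theta$ in eigenfunctions and solve a Volterra
equation for each coefficient. The resolvent kernels of these equations are
then represented through one function $J$. The negative result needs, in
addition, high frequency estimates and a solvability lemma from \cite{HP1}, by
which it is reduced to the construction of a target that the heat equation
cannot reach.

Later papers treat other classes of equations. Laplace transforms are used in
\cite{P2}, under sector conditions on the transformed kernels. For memory in
the zero order term, decompositions of the flow are given in \cite{WZZ}
(analytic kernels) and in \cite{SV} (smooth kernels depending also on $x$).
Jeffreys fluids are considered in \cite{MMR}.

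\emph{The first goal} of this note is to obtain Theorem~\ref{thm:approx} from
one change of unknown. The operator which performs it is not new. Up to a sign
and a reversal of time, its kernel is the function $J$, which is used in
\cite{HP} to transform the controls, and a similar series appears in
\cite{WZZ}. Our observation is that this operator is an integrating factor for
the equation itself. The product rule then replaces the computations on the
Fourier coefficients.

\emph{The second goal} is a direct, local proof of Theorem~\ref{thm:null}. The
principle that memory preserves singularities of the initial state underlies
\cite{HP} and is explicit in \cite{WZZ,SV}. Here we read it off the equation at
time $T$. The argument is independent of Theorem~\ref{thm:approx} and needs no
representation of the flow, no high frequency estimate and no duality.

As in \cite{HP}, we use three classical properties of the memoryless heat
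equation: well-posedness, approximate controllability and interior regularity.
The usual proofs of the last two are recalled in the appendix.

\section{Definition of the solutions}\label{sec:sol}

This section recalls the standard setting. Let $H=L^2(\Omega)$, let $A=\Delta$
with $\dom A=H^2(\Omega)\cap H^1_0(\Omega)$, and let $X=(\dom A)'\supset H$.
Then $A$ extends to a bounded operator from $H$ to $X$. The Dirichlet operator
$D:L^2(\Gamma)\to H$ is the bounded operator defined by
\begin{equation}\label{eq:D}
(Df,\Delta\varphi)_H=\int_\Gamma f\,\partial_\nu\varphi\,d\sigma ,
\qquad\varphi\in\dom A .
\end{equation}
Put $W=L^2(0,T;H)\cap H^1(0,T;X)\subset C([0,T];X)$. For $g\in L^2(0,T;H)$,
the heat equation with boundary datum $f$,
\begin{equation}\label{eq:heat}
w'=A(w-Df)+g,\qquad w(0)=\xi,
\end{equation}
has exactly one solution in $W$ (see \cite{LT,TW}), namely
\begin{equation}\label{eq:duhamel}
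w(t)=e^{At}\xi+\int_0^te^{A(t-s)}g(s)\,ds-A\int_0^te^{A(t-s)}Df(s)\,ds .
\end{equation}

We use two elementary facts on functions with values in a Hilbert space $Y$.
First, for $k\in L^2(0,T)$ and $y\in H^1(0,T;Y)$,
\begin{equation}\label{eq:conv}
(k*y)'=k*y'+k\,y(0).
\end{equation}
Second, if a linear operator $V$ on $L^2(0,T;Y)$ satisfies
\begin{equation}\label{eq:volterra}
\|(Vy)(t)\|^2\le C\int_0^t\|y(s)\|^2\,ds ,\qquad 0\le t\le T,
\end{equation}
then iteration gives $\|V^n\|^2\le (CT)^n/n!$, so $I\pm V$ is boundedly
invertible.

\begin{defn}
A solution of \eqref{eq:CG}--\eqref{eq:data} is a function $\theta\in W$ with
$\theta(0)=\xi$ which satisfies \eqref{eq:CG} in $L^2(0,T;X)$, where
$\Delta\theta$ stands for $A(\theta-Df)$.
\end{defn}

Apply the invertible map $y\mapsto y-R*y$ to \eqref{eq:CG} (this is MacCamy's
trick). Since $R*\theta'=R(0)\theta-R\xi+R'*\theta$ and \eqref{eq:a} holds, we
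get the equivalent equation
\begin{equation}\label{eq:main}
\theta'=A(\theta-Df)+\Lambda\theta-R(t)\xi+\chi_\omega(u-R*u),
\qquad\theta(0)=\xi,
\end{equation}
where
\[
\Lambda y=L*y,\qquad L=R'-aR\in L^2_{\loc}([0,\infty)).
\]
By \eqref{eq:duhamel}, this is in turn equivalent to
\[
\theta(t)-\int_0^te^{A(t-s)}(\Lambda\theta)(s)\,ds=w(t),
\]
where $w$ solves \eqref{eq:heat} with $g=-R\xi+\chi_\omega(u-R*u)$. This is the
integral equation which defines the solutions in \cite{HP}. Its integral
operator satisfies \eqref{eq:volterra}, so for every $T$ the solution exists
and is unique. If $f=0$, it belongs to $C([0,T];H)$.

\section{Approximate controllability}\label{sec:approx}

The property of the heat equation needed here is the following.

\begin{lem}[classical]\label{lem:heatapprox}
The memoryless heat equation is approximately controllable at every time
$T>0$, both by distributed controls on $\omega$ and by boundary controls on
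$\Gamma$.
\end{lem}

If $\Lambda$ were a number, the factor $e^{(T-t)\Lambda}$ would remove the term
$\Lambda\theta$ from \eqref{eq:main} and leave $\theta(T)$ unchanged. When
$\xi=0$, the same is true of the operator $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For any Hilbert space $Y$ and $y\in L^2(0,T;Y)$, define
\[
(Ey)(t)=\sum_{k=0}^\infty\frac{(T-t)^k}{k!}\,(\Lambda^ky)(t).
\]
For $k\ge1$ the function $\Lambda^ky$ is continuous, and
$\|(\Lambda^ky)(t)\|\le c^k\|y\|_{L^2(0,t;Y)}$, where
$c=\|L\|_{L^1(0,T)}+\|L\|_{L^2(0,T)}$. Hence
\begin{equation}\label{eq:E1}
Ey-y\in C([0,T];Y),\qquad (Ey-y)(0)=(Ey-y)(T)=0 .
\end{equation}
The same bound shows that $E-I$ satisfies \eqref{eq:volterra}, so $E$ is
invertible on $L^2(0,T;Y)$.

Let $\theta$ solve \eqref{eq:main} with $\xi=0$, and put $w=E\theta$. By
\eqref{eq:conv} we have $(\Lambda^k\theta)'=\Lambda^k\theta'$. So the series
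for $w$ converges in $W$, and the product rule gives
\[
w'=\sum_{k=0}^\infty\frac{(T-t)^k}{k!}
\bigl(\Lambda^k\theta'-\Lambda^{k+1}\theta\bigr)=E(\theta'-\Lambda\theta).
\]
The operator $E$ acts only on the time variable, so it commutes with $A$, $D$
and $\chi_\omega$. Therefore
\[
w'=A(w-D\,Ef)+\chi_\omega\,E(u-R*u),\qquad w(0)=0 .
\]
This is the memoryless heat equation with the controls $Ef$ and $E(u-R*u)$.

By \eqref{eq:E1} with $Y=H$, we have $w(T)=\theta(T)$, and $w$ is continuous in
$H$ near $T$ if and only if $\theta$ is. The maps $f\mapsto Ef$ and
$u\mapsto E(u-R*u)$ are thus linear bijections of the control spaces which
match admissible controls and final states of the two systems. The reachable
sets are equal, and Lemma~\ref{lem:heatapprox} shows that they are dense.
\end{proof}

\section{Lack of controllability to zero}\label{sec:null}

Let $B$ be an open ball, $Q=(0,2T)\times B$ and $P=\partial_t-\Delta$. With
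derivatives taken in the sense of distributions, consider the linear space
\[
\mathcal{H}=\{\,y\in L^2_{\loc}(Q)\ :\ Py\in L^2_{\loc}(Q)\,\}.
\]
We need interior regularity for the heat equation in its basic $L^2$ form.

\begin{lem}[classical]\label{lem:reg}
If $y\in\mathcal{H}$, then $y'\in L^2_{\loc}(Q)$ and $y$ has a representative
in $C((0,2T);H^1_{\loc}(B))$.
\end{lem}

Away from the controls, equation \eqref{eq:main} reads
$R(t)\xi-\Delta\theta=\Lambda\theta-\theta'$. We show that the right side
belongs to $\mathcal{H}$, and then put $t=T$.

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Extend the control by zero, so that $\theta$ is defined on $(0,2T)$, and put
$z=\Lambda\theta$. Test \eqref{eq:main} against functions in $C_c^\infty(B)$.
The boundary control disappears by \eqref{eq:D}, and the distributed control
disappears by the choice of $B$. Thus
\begin{equation}\label{eq:P1}
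P\theta=z-R\xi\qquad\text{in }Q.
\end{equation}
By \eqref{eq:conv}, $z'=\Lambda\theta'+L\xi$. Substituting \eqref{eq:main} for
$\theta'$ and testing in the same way, we get
\begin{equation}\label{eq:P2}
Pz=\Lambda(z-R\xi)+L\xi\qquad\text{in }Q.
\end{equation}
Both right sides are in $L^2(Q)$, so $\theta,z\in\mathcal{H}$. By
Lemma~\ref{lem:reg}, $\theta'$ and $z'$ are in $L^2_{\loc}(Q)$. Differentiating
\eqref{eq:P1} in time gives
\[
P\theta'=z'-R'\xi\in L^2_{\loc}(Q),
\]
so $\theta'\in\mathcal{H}$ as well.

Hence $y=z-\theta'$ belongs to $\mathcal{H}$, and by Lemma~\ref{lem:reg} we may
take it continuous with values in $H^1_{\loc}(B)$. For
$\varphi\in C_c^\infty(B)$, equation \eqref{eq:P1} says that
\[
R(t)\int_B\xi\varphi\,dx-\langle\theta(t),\Delta\varphi\rangle
=\int_By(t)\varphi\,dx
\]
for almost every $t$. Both sides are continuous in $t$, because
$\theta\in C([0,2T];X)$ and $\Delta\varphi\in\dom A$. So equality holds at
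$t=T$:
\begin{equation}\label{eq:final}
R(T)\xi-\Delta\theta(T)=y(T)\in H^1_{\loc}(B).
\end{equation}
If $\theta(T)=0$ and $R(T)\ne0$, it follows that $\xi\in H^1_{\loc}(B)$.

In both cases listed in the theorem a suitable ball $B$ exists. The
characteristic function of a smaller concentric ball is in $L^2(\Omega)$ but
not in $H^1_{\loc}(B)$, so no control steers it to zero at time $T$.
\end{proof}

\begin{rem}
Let $d\geq2$ and let $\omega$ be $\Omega$ with one point removed. Then
$\omega\neq\Omega$, but $\chi_\omega=1$ almost everywhere. For any $\xi$, the
function $\theta(t)=(1-t/T)e^{At}\xi$ vanishes at $T$ and solves
\eqref{eq:main} with $f=0$ and with $u$ determined by
$u-R*u=R\xi-\Lambda\theta-T^{-1}e^{At}\xi$. This is why the hypothesis on
$\omega$ in Theorem~\ref{thm:null} is stated in terms of density.
\end{rem}

\section*{Appendix}

For the reader's convenience we recall the proofs of the two classical lemmas.
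Neither involves the memory.

\subsection*{Approximate controllability of the heat equation
(Lemma~\ref{lem:heatapprox})}

Let $\eta\in H$ be orthogonal to the reachable set and put $v(t)=e^{At}\eta$.
Controls which vanish near $T$ are admissible, since $e^{At}$ is holomorphic.
Using them in \eqref{eq:duhamel}, together with \eqref{eq:D}, we find that
$v=0$ on $(0,T)\times\omega$ in the distributed case, and that
$\partial_\nu v=0$ on $(0,T)\times\Gamma$ in the boundary case.

In the boundary case take a ball $B_0$ centered on $\Gamma$ with
$B_0\cap\partial\Omega\subseteq\Gamma$. Both Cauchy data of $v$ vanish on
$\Gamma$, so its extension by zero solves the heat equation in
$(0,T)\times(\Omega\cup B_0)$. In either case we have a solution of the heat
equation in a connected region which vanishes, for $0<t<T$, on a nonempty open
subset of it. Such solutions are analytic in $x$ (see \cite[\S2.3.3]{Ev}), so
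$v(t)=0$ for $0<t<T$. Letting $t\to0$ gives $\eta=0$.

\subsection*{Interior regularity (Lemma~\ref{lem:reg})}

Let $\zeta\in C_c^\infty(Q)$ and $v=\zeta y$. On $\mathbb{R}^{1+d}$ we have
\[
Pv=\zeta Py+(\zeta'+\Delta\zeta)y-2\operatorname{div}(y\nabla\zeta).
\]
Take the Fourier transform in $(t,x)$, with dual variables $(\tau,\kappa)$. It
shows that $(i\tau+|\kappa|^2)\hat v/(1+|\kappa|)\in L^2$. Since also
$\hat v\in L^2$, we get $|\kappa|\hat v\in L^2$. As $\zeta$ is arbitrary,
$\nabla y\in L^2_{\loc}(Q)$. The displayed formula now gives $Pv\in L^2$, that
is, $(|\tau|+|\kappa|^2)\hat v\in L^2$. So $v$ belongs to
$H^1(\mathbb{R};L^2(\mathbb{R}^d))\cap L^2(\mathbb{R};H^2(\mathbb{R}^d))$, and
hence to $C(\mathbb{R};H^1(\mathbb{R}^d))$ (see \cite[\S5.9.2]{Ev}). Both
assertions follow.

\end{document}
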